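# Tight Privacy Guarantees for the Smooth Private Selection: From Linear to Harmonic Dependence on the Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the best of many candidates from sensitive data is a basic task in private data analysis. The Smooth Private Selection of Yamamoto and Shibuya performs it with noise scaled to *smooth sensitivity*. However, its privacy guarantee deteriorates linearly in the number $m$ of candidates, which forces the smoothness parameter down to $O(\epsilon/m)$. This study proves that the same mechanism satisfies an exponentially better bound in $m$. For every admissible one-sided noise, the level $(k+\frac{m-1}{2}l)\epsilon$ improves to $(k+\frac{H_{m-1}}{2}l)\epsilon$, where $H_{m-1}\approx\ln m$ is the harmonic number. A similar bound holds for symmetric two-sided noise, and symmetry cannot be dropped. Both terms are asymptotically optimal, including their constants. Our lower bound also disproves a published claim of pure privacy independent of $m$. Finally, we extend the analysis to top-$K$ selection and remove $m$ entirely under $(\epsilon,\delta)$-differential privacy.

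## I. Introduction

Many analyses of personal data end by reporting one item, such as a model, a feature, or the genetic marker most associated with a disease. Differential privacy [6] limits what this choice reveals about an individual. The standard mechanisms [12], [13] are calibrated to *global sensitivity*, which can far exceed the sensitivity near the actual dataset.

Yamamoto and Shibuya [16] addressed this with the Smooth Private Selection, which perturbs every score in proportion to *smooth sensitivity* [14] and reports the winner. Their guarantee has two parts: $k\epsilon$ for the change in the scores, and $l\epsilon/2$ *per candidate* for the change in the noise scale. With many candidates, $l$ must be tiny, and *smooth sensitivity* then approaches *global sensitivity*. Chaves et al. [4] later stated a guarantee with no dependence on the number of candidates. We show that the first bound is far from tight for the noise distributions in use, and that the second is false.

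In this study, we determine the actual dependence. Our contributions are the following:

1. Without changing the mechanism, we replace the factor $m-1$ of [16] by $H_{m-1}=\sum_{j=1}^{m-1}1/j$ for every admissible one-sided noise. For symmetric two-sided noise we obtain a similar bound, which replaces $m$ by $1+H_{m-1}$ for the distributions used in [16] (Theorems 1 and 2).

2. We prove that these bounds are asymptotically exact, which refutes [4, Theorem 4.2]. We also construct an asymmetric admissible noise whose privacy loss is linear in $m$ (Theorems 3 and 4).

3. We analyze the release of the top $K$ candidates from one draw of the noise. We give a pure guarantee involving $\log\binom mK$, and an $(\epsilon,\delta)$ guarantee that is independent of $m$ for every admissible noise (Theorems 5 and 6).

4. We quantify the gain and show that recalibrating the mechanism by our bounds never lowers the score of its output.

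## II. Related Work

This section describes the closest studies and what they leave open.

### A. Smooth Sensitivity

Nissim, Raskhodnikova, and Smith [14] introduced *smooth sensitivity* and admissible noise for numeric queries. Bun and Steinke [3] and Hladík and Tětek [9] designed better noise distributions for a single value. When $m$ independently perturbed values are all released, the costs of rescaling their noise add up. Contributions 1 and 3 show that most of this cost disappears when only the winners are released.

### B. Differentially Private Selection

The usual analyses of report-noisy-max [7], [10] assume a noise scale that does not depend on the data. Local dampening [8] and the inverse sensitivity mechanism [2] adapt to the data by transforming the scores instead. None of these analyses covers a data-dependent scale.

To our knowledge, Theorems 2 and 3 of [16] are the best valid published guarantees for that setting. The Smooth Noisy Max of [4] has the same form as the Smooth Private Selection. Its proof treats the perturbations of the losing candidates as identical on two neighboring datasets, although their scales differ. Contribution 2 shows that this gap cannot be repaired, and contributions 1 and 3 supply valid guarantees.

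## III. Preliminaries

We recall the necessary definitions and then state the result to be improved.

### A. Differential Privacy

Datasets $x,y\in D^n$ are *neighboring* if their Hamming distance $d(x,y)$ is $1$.

**Definition 1** (Differential Privacy [6], [7]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(x)\in\mathcal E]\le e^\epsilon\Pr[M(y)\in\mathcal E]+\delta$$
for all neighboring $x,y$ and all events $\mathcal E$. When $\delta=0$, it is $\epsilon$-differentially private.

Let $\mathcal R=\{1,\dots,m\}$ with $m\ge2$, and let $u:D^n\times\mathcal R\to\mathbb R$ be a score function. Its *local sensitivity* is $LS(x,r)=\max_{y:d(x,y)=1}|u(x,r)-u(y,r)|$.

**Definition 2** (Smooth Upper Bound and Smooth Sensitivity [14], [16]). A function $S$ is a $\beta$-smooth upper bound if $LS(x,r)\le S(x,r)\le e^\beta S(y,r)$ for all $r$ and all neighboring $x,y$. The smallest one is the $\beta$-smooth sensitivity
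$$S^*_\beta(x,r)=\max_y LS(y,r)\,e^{-\beta d(x,y)}.$$

**Definition 3** ($(\alpha,\beta)$-Admissible [14]). Let $\alpha(\cdot),\beta(\cdot)$ be positive functions. A density $h$ on $\mathbb R$ is $(\alpha,\beta)$-admissible if $Z\sim h$ satisfies
$$\Pr[Z\in\mathcal S]\le e^{\epsilon/2}\Pr[Z\in\mathcal S+\Delta],\qquad \Pr[Z\in\mathcal S]\le e^{\epsilon/2}\Pr[Z\in e^\lambda\mathcal S]$$
for all $\epsilon>0$, $|\Delta|\le\alpha(\epsilon)$, $|\lambda|\le\beta(\epsilon)$, and measurable $\mathcal S$. These are the *sliding* and *dilation* properties.

A positive, locally Lipschitz density is $(\frac{\epsilon}{2a},\frac{\epsilon}{2b})$-admissible if, almost everywhere,
$$|h'(z)|\le a\,h(z),\qquad |h(z)+zh'(z)|\le b\,h(z).\tag{1}$$
Indeed, these inequalities bound the derivatives of $\ln h(z)$ in $z$ and of $\ln(e^\lambda h(e^\lambda z))$ in $\lambda$. The densities $h(z)\propto1/(1+|z|^\gamma)$ with $\gamma\ge2$, used in [16], satisfy (1) with $a=\gamma$ and $b=\gamma-1$.

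### B. Differentially Private Selection

**Definition 4** (The Smooth Private Selection [16]). Let $h$ be $(\alpha,\beta)$-admissible, let $k,l>0$, and put $\alpha'=\alpha(k\epsilon)$ and $\beta'=\beta(l\epsilon)$. Given a $\beta'$-smooth upper bound, write $S(x)=\max_rS(x,r)$. The mechanism outputs
$$\arg\max_{r\in\mathcal R}\Big\{u(x,r)+\frac{S(x)}{\alpha'}Z_r\Big\}.$$
The $Z_r$ are i.i.d., either from $h$ (*two-sided noise*) or from the density $g$ obtained by conditioning $h$ on $[0,\infty)$ (*one-sided noise*).

We assume $S(x)>0$, since otherwise $S$ vanishes everywhere and $u$ does not depend on the data. For one-sided noise, [16] also requires $h$ to decrease on $[0,\infty)$. We do not need that condition.

**Lemma 1** (Existing Guarantees [16, Theorems 2 and 3]). *The mechanism is $(k+\frac m2l)\epsilon$-differentially private with two-sided noise, and $(k+\frac{m-1}2l)\epsilon$-differentially private with one-sided noise.*

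## IV. Theoretical Contributions

We first isolate the effect of the noise scale. We then prove the new guarantees, show that they are tight, and extend them to several winners.

Throughout, $Z$ denotes one noise variable, $F$ its distribution function, and $\bar F=1-F$. We set
$$\tau=\frac{l\epsilon}{2},\qquad\theta=1-e^{-\tau},\qquad\Lambda_m=\sum_{j=1}^{m-1}\ln\Big(1+\frac\theta j\Big)\le\theta H_{m-1}\le\tau H_{m-1}.$$

### A. Reduction to a Change of Scale

Both kinds of noise satisfy
$$\Pr[Z\in\mathcal S]\le e^{k\epsilon}\Pr[Z\in\mathcal S+\Delta]\qquad(0\le\Delta\le2\alpha'),\tag{2}$$
$$\Pr[Z\in\mathcal S]\le e^{\tau}\Pr[Z\in e^\lambda\mathcal S]\qquad(|\lambda|\le\beta').\tag{3}$$
For $h$, this is Definition 3 with the sliding property used twice. For $g$, apply the same inequalities to $\mathcal S\cap[0,\infty)$, whose images stay in $[0,\infty)$.

For $v\in\mathbb R^m$, let $M_K(v)$ be the ordered list of the indices of the $K$ largest values $v_r+Z_r$. Ties have probability zero. The mechanism outputs $M_1(v(x))$, where $v(x)=\alpha'u(x,\cdot)/S(x)$. The next lemma is the standard shifting argument for report-noisy-max [5], [7].

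**Lemma 2.** *Let $x,y$ be neighboring and $e^\lambda=S(x)/S(y)$. Then $|\lambda|\le\beta'$, and for every event $\mathcal E$,*
$$\Pr[M_K(e^\lambda v(x))\in\mathcal E]\le e^{Kk\epsilon}\Pr[M_K(v(y))\in\mathcal E].$$

*Proof.* Definition 2 gives $|\lambda|\le\beta'$. It also shows that $w=e^\lambda v(x)=\alpha'u(x,\cdot)/S(y)$ satisfies $\|w-v(y)\|_\infty\le\alpha'$.

Fix a list and a noise vector producing it under $w$. Replace $w$ by $v(y)$, and add $w_r-v_r(y)+\alpha'\in[0,2\alpha']$ to $Z_r$ for each listed $r$. Every listed noisy score rises by exactly $\alpha'$, and every other one rises by at most $\alpha'$. The list is therefore unchanged. By (2), each of the $K$ translations costs a factor of at most $e^{k\epsilon}$. Sum over the lists in $\mathcal E$. ∎

In terms of the gaps $c_j=v_1-v_j$, candidate $1$ wins with probability
$$P(c)=\mathbb E\prod_{j=2}^mF(Z+c_j).$$
By Lemma 2 and relabeling, the mechanism is $(k\epsilon+B)$-differentially private whenever
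$$e^{-B}P(c)\le P(tc)\le e^BP(c)\qquad\text{for all }c\text{ and all }1\le t\le e^{\beta'}.\tag{4}$$

We will also use the following *tail comparison*. If $\Pr[X>s]\le C\Pr[Y>s]$ for all $s$, then $\mathbb EW(X)\le C\,\mathbb EW(Y)$ for every continuous nondecreasing $W\ge0$. This follows by integrating over the level sets of $W$.

### B. Enhanced Privacy Guarantees

The proof in [16] pays $e^\tau$ for each factor of $P$. However, a candidate that has already beaten many competitors is likely to beat the next one, so that factor has little room to grow. The following inequality makes this precise.

**Lemma 3** (Harmonic Product Inequality). *Let $V,\phi_1,\dots,\phi_N:\mathbb R\to[0,1]$ be nondecreasing functions, all evaluated at $Z$. Suppose that $\mathbb E\prod_{j\in A}\phi_j\ge1/(|A|+1)$ for every $A\subseteq\{1,\dots,N\}$. Then*
$$\mathbb E\Big[V\prod_{j=1}^N\big(\theta+(1-\theta)\phi_j\big)\Big]\le\prod_{j=1}^N\Big(1+\frac\theta j\Big)\cdot\mathbb E\Big[V\prod_{j=1}^N\phi_j\Big].$$

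*Proof.* We use Chebyshev's association inequality: for bounded $w\ge0$ and bounded nondecreasing $\phi,\psi$,
$$\mathbb E[w\phi]\,\mathbb E[w\psi]\le\mathbb E[w]\,\mathbb E[w\phi\psi].\tag{5}$$
It follows by taking the expectation of $w(Z)w(Z')(\phi(Z)-\phi(Z'))(\psi(Z)-\psi(Z'))\ge0$, where $Z'$ is an independent copy of $Z$.

(I) *Ordering.* Relabel greedily, so that $\phi_i$ minimizes $p_i=\mathbb E[\phi_1\cdots\phi_i]$ among the functions not yet chosen. Put $p_0=1$, $w_i=\phi_1\cdots\phi_{i-1}$, and $\mu_i=\ln(p_{i-1}/p_i)$. By (5) and the greedy choice,
$$p_{i-1}p_{i+1}\ge\mathbb E[w_i\phi_i]\,\mathbb E[w_i\phi_{i+1}]\ge p_i^2.$$
Hence $\mu_1\ge\dots\ge\mu_N$. With $\nu_i=\ln(1+1/i)$, the hypothesis gives
$$\sum_{j\le i}\mu_j=\ln\frac1{p_i}\le\ln(i+1)=\sum_{j\le i}\nu_j.\tag{6}$$

(II) *Replacing one factor at a time.* Let $V_i=V\prod_{j>i}(\theta+(1-\theta)\phi_j)$ and $Q_i=\mathbb E[\phi_1\cdots\phi_iV_i]$. Since $V_i$ is nondecreasing, (5) gives $\mathbb E[w_iV_i]\le e^{\mu_i}Q_i$. Therefore
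$$Q_{i-1}=\theta\,\mathbb E[w_iV_i]+(1-\theta)Q_i\le e^{\chi(\mu_i)}Q_i,\qquad\chi(\mu):=\ln(1-\theta+\theta e^\mu).$$
Thus $Q_0\le\exp\big(\sum_i\chi(\mu_i)\big)Q_N$.

(III) *Summation.* This step is the classical weak majorization argument [11]. The function $\chi$ is convex and nondecreasing, so
$$\sum_i\big(\chi(\nu_i)-\chi(\mu_i)\big)\ge\sum_i\chi'(\mu_i)(\nu_i-\mu_i)\ge0.$$
The last inequality follows from summation by parts and (6), because the sequence $\chi'(\mu_i)$ is nonnegative and nonincreasing. Finally, $\chi(\nu_i)=\ln(1+\theta/i)$. ∎

This gives the upper bound in (4) for every admissible density.

**Lemma 4.** *Let $1\le t\le e^{\beta'}$. Then $P(tc)\le e^{\tau+\Lambda_m}P(c)$ for two-sided noise, and $P(tc)\le e^{\Lambda_m}P(c)$ for one-sided noise.*

*Proof.* Applying (3) to $(s,\infty)$ gives $F(ts)\le\theta+(1-\theta)F(s)$ for all $s$. Let $\psi(z)=\max\{z,z/t\}$. If $c_j<0$, then $z+tc_j\le\psi(z)+c_j$. If $c_j\ge0$, then $z+tc_j\le t(\psi(z)+c_j)$. Hence $P(tc)\le\mathbb EW(\psi(Z))$, where
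$$W(z)=\prod_{j:c_j<0}F(z+c_j)\prod_{j:c_j\ge0}\big(\theta+(1-\theta)F(z+c_j)\big).$$

For one-sided noise, $\psi(Z)=Z$. For two-sided noise, (3) gives
$$\Pr[\psi(Z)>s]=\max\{\bar F(s),\bar F(ts)\}\le e^\tau\bar F(s),$$
so $\mathbb EW(\psi(Z))\le e^\tau\,\mathbb EW(Z)$ by tail comparison.

Now apply Lemma 3, with $V$ the first product in $W$ and $\phi_j(z)=F(z+c_j)$ for $c_j\ge0$. Its hypothesis holds because $\phi_j\ge F$ and $F(Z)$ is uniform on $[0,1]$. We obtain $\mathbb EW(Z)\le e^{\Lambda_m}P(c)$. ∎

#### 1) Two-Sided Noise

For the lower bound in (4), we combine a reflection with integration by parts against a hazard-rate bound. The latter device is familiar from perturbed-leader algorithms [1].

**Theorem 1.** *If the $Z_r$ are drawn from an admissible density with $h(z)=h(-z)$, the mechanism is differentially private at level*
$$k\epsilon+\max\{2(e^\tau-1),\ \tau+\Lambda_m\}.$$
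*If $\beta(\epsilon)$ is proportional to $\epsilon$, the term $2(e^\tau-1)$ can be replaced by $2\tau$. In that case the mechanism satisfies*
$$\Big(k+\frac{1+H_{m-1}}2\cdot l\Big)\epsilon\text{-differential privacy.}$$

*Proof.* (I) *A hazard-rate bound.* For each $\lambda>0$, iterating (3) gives $e^\lambda h(e^\lambda z)\ge e^{-\tau\lceil\lambda/\beta'\rceil}h(z)$ for almost every $z$. By Fubini's theorem, for almost every $z>0$,
$$\bar F(z)=z\int_0^\infty e^\lambda h(e^\lambda z)\,d\lambda\ge zh(z)\,\beta'\sum_{i\ge1}e^{-i\tau}.$$
With $z_+=\max\{z,0\}$ and $\kappa=(e^\tau-1)/\beta'$, this reads
$$z_+h(z)\le\kappa\bar F(z)\quad\text{almost everywhere}.\tag{7}$$
If $\beta(\epsilon)$ is proportional to $\epsilon$, we may use $(\tau/N,\beta'/N)$ in place of $(\tau,\beta')$. Letting $N\to\infty$ gives (7) with $\kappa=\tau/\beta'$.

(II) *Reflection.* Put $p(t)=P(tc)$ and $G(z)=\prod_jF(z+tc_j)$, and let $G_j$ be this product without its $j$th factor. By the product rule and Fubini's theorem, $p$ is absolutely continuous, and for almost every $t$,
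$$tp'(t)=\sum_jtc_jI_j,\qquad I_j=\int h(z)h(z+tc_j)G_j(z)\,dz.$$
Fix $j$ with $s:=-tc_j>0$, and write $z^*=s-z$. Monotonicity gives $(z-z^*)(G_j(z)-G_j(z^*))\ge0$. Since $z+z^*=s$, it follows that
$$s\big(G_j(z)+G_j(z^*)\big)\le2z_+G_j(z)+2z^*_+G_j(z^*).$$
Because $h$ is even, the weight $h(z)h(z-s)$ is invariant under $z\mapsto z^*$. Integrating against it and using (7), we obtain
$$sI_j\le2\int z_+h(z)h(z-s)G_j(z)\,dz\le2\kappa\int\bar F(z)h(z+tc_j)G_j(z)\,dz.$$

(III) *Summation.* Indices with $c_j\ge0$ contribute nonnegatively to $p'$. Also, $G'(z)=\sum_jh(z+tc_j)G_j(z)$ and $G(-\infty)=0$. Therefore
$$-tp'(t)\le2\kappa\int\bar F(z)G'(z)\,dz=2\kappa\,\mathbb EG(Z)=2\kappa\,p(t).$$
So $t^{2\kappa}p(t)$ is nondecreasing, and $P(tc)\ge e^{-2\kappa\beta'}P(c)$. Together with Lemma 4, this proves (4) with $B=\max\{2\kappa\beta',\tau+\Lambda_m\}$. The last assertion follows from $\Lambda_m\le\tau H_{m-1}$ and $H_{m-1}\ge1$. ∎

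#### 2) One-Sided Noise

This is the variant recommended in [16]. It needs no assumption beyond admissibility.

**Theorem 2.** *If the $Z_r$ are drawn from $g$, the mechanism is differentially private at level $k\epsilon+\max\{\tau,\Lambda_m\}$. In particular, it satisfies*
$$\Big(k+\frac{H_{m-1}}2\cdot l\Big)\epsilon\text{-differential privacy.}$$

*Proof.* Let $1\le t\le e^{\beta'}$. Since $F$ vanishes on $(-\infty,0]$, we have $F(ts)\ge F(s)$ for all $s$. By (3), $\Pr[Z>s]\le e^\tau\Pr[Z/t>s]$. Tail comparison now gives
$$P(tc)=\mathbb E\prod_jF\big(t(Z/t+c_j)\big)\ge\mathbb E\prod_jF(Z/t+c_j)\ge e^{-\tau}P(c).$$
Together with Lemma 4, this proves (4) with $B=\max\{\tau,\Lambda_m\}$. ∎

The two harmonic bounds equal those of Lemma 1 for $m=2$ and are strictly smaller for every $m\ge3$. They contain no constant depending on $h$, so the noise distribution may be chosen according to $m$.

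### C. Tightness of the Guarantees

Let $\epsilon_m^*$ be the smallest pure privacy level valid for all score functions with $m$ candidates, when $S$ is exactly the $\beta'$-smooth sensitivity. In this subsection, $t=e^{\beta'}$.

**Lemma 5.** *For any $w,w'\in\mathbb R^m$ with $\|w-w'\|_\infty\le1$, there are a score function and neighboring $x,y$ such that $u(y,\cdot)=w$, $u(x,\cdot)=w'$, $S(y)=1$, and $S(x)=t$.*

*Proof.* Let $D=\{0,1\}$ and $n\ge2$. Give candidate $r$ the score $w_r$, $w'_r$, or $w'_r+t$ when the dataset contains zero, one, or at least two ones, respectively. Let $y$ contain no ones and $x$ exactly one. All local sensitivities are at most $t$, while $LS(x,r)=t$ and $LS(y,r)\le1$. Hence $S^*_{\beta'}(x,r)=t$ and $S^*_{\beta'}(y,r)=1$. ∎

Taking $w=w'$ realizes any gap vector $c$ at $x$ together with $tc$ at $y$. The construction also works when neighbors differ by adding a record, as in [4].

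We call $h$ a *power-law density* if it is even, satisfies (1), and has $h(z)\sim Cz^{-b-1}$ as $z\to\infty$, with the same $b$ as in (1). For such $h$ we take $\beta(\epsilon)=\epsilon/(2b)$, so $b\beta'=\tau$. This class contains $h(z)\propto1/(1+|z|^\gamma)$ for all $\gamma\ge2$. Write $J(s)=\Pr[Z_1-Z_2>s]$.

**Lemma 6.** *Fix a power-law density, either kind of noise, and $\eta\in(0,1)$. Let $A$ and $s$ depend on $m$. Suppose that $s$ is bounded above, and that $L=m\bar F(A)$ is bounded away from zero and at most $(1-\eta)\ln m$. Then, as $m\to\infty$,*
$$P(-s,A,\dots,A)=(1+o(1))\,J(s)\,e^{-L}.$$

*Proof.* The tail assumption gives $\bar F(z)\sim C'z^{-b}$ and $zF'(z)/\bar F(z)\to b$. Hence, uniformly for bounded $\lambda$,
$$\bar F(e^\lambda z)=e^{-(b+o(1))\lambda}\,\bar F(z)\qquad(z\to\infty).\tag{8}$$
We have $A=m^{1/b+o(1)}$. For $A_0=A/\ln^2m$, it follows that $\Pr[|Z|>A_0]=m^{-1+o(1)}$.

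For $|z|\le A_0$, (8) gives $\bar F(A+z)=(1+O(\ln^{-2}m))L/m$. Thus $F(A+z)^{m-2}=e^{-L+o(1)}$ uniformly in such $z$. Splitting the expectation $\mathbb E[F(Z-s)F(Z+A)^{m-2}]$ at $|Z|=A_0$ yields
$$P(-s,A,\dots,A)=e^{-L+o(1)}\big(J(s)-o(1)\big)+O(m^{-1+o(1)}).$$
The claim follows because $J(s)$ is bounded away from zero and $e^{-L}\ge m^{-1+\eta}$. ∎

**Theorem 3.** *Fix a power-law density, either kind of noise, $k$, and $\epsilon$. Let $l=l(m)$ be bounded. For every fixed $s\ge0$ and $\eta\in(0,1)$, as $m\to\infty$,*
$$\epsilon_m^*\ge\ln\frac{J(s)}{J((s+2\alpha')/t)}+(1-\eta)\,\theta\ln m-o(1).\tag{9}$$

*Proof.* Choose $A$ with $L=m\bar F(A)=(1-\eta/2)\ln m$. In Lemma 5, take
$$w=\frac1{\alpha'}(0,s,-tA,\dots,-tA),\qquad w'=w+(-1,1,-1,\dots,-1).$$
The gap vectors of candidate $1$ are
$$c(y)=(-s,tA,\dots,tA),\qquad c(x)=\big(-(s+2\alpha')/t,A,\dots,A\big).$$
By (8), $m\bar F(tA)=Le^{-(1+o(1))\tau}$. Lemma 6 applies to both vectors and gives
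$$\ln\frac{P(c(y))}{P(c(x))}=\ln\frac{J(s)}{J((s+2\alpha')/t)}+L\big(1-e^{-(1+o(1))\tau}\big)+o(1).$$
Since $1-e^{-(1+o(1))\tau}=(1+o(1))\theta$, this proves (9). ∎

**Corollary 1.** *For either kind of noise, and fixed $k$ and $\epsilon$:*

(a) *For every power-law density and fixed $l$, we have $\epsilon_m^*\sim\Lambda_m\sim(1-e^{-l\epsilon/2})\ln m$.*

(b) *Let $l=l_0/\ln m$ with $l_0$ fixed, so that both harmonic bounds tend to $(k+l_0/2)\epsilon$. Then, over power-law densities $h$,*
$$\sup_h\ \liminf_{m\to\infty}\epsilon^*_m=\Big(k+\frac{l_0}2\Big)\epsilon.$$

*Proof.* Theorems 1 and 2 give the upper bounds. For (a), take $s=0$, so that the first term of (9) is nonnegative, and let $\eta\to0$.

For (b), we have $t\to1$ and $\theta\ln m\to l_0\epsilon/2$. Hence
$$\liminf_{m\to\infty}\epsilon_m^*\ge\ln\frac{J(s)}{J(s+2\alpha')}+\frac{l_0\epsilon}2.$$
Take $h(z)=\frac12(1+|z|/b)^{-b-1}$ with $b\ge1$. It satisfies (1) with $a=1+1/b$, so $2\alpha'=k\epsilon b/(b+1)$. As $b\to\infty$, it converges in total variation to the Laplace density. Therefore, uniformly in $s\ge0$, $J(s)$ tends to $\frac14(2+s)e^{-s}$ for two-sided noise and to $\frac12e^{-s}$ for one-sided noise. Letting $b\to\infty$ and then $s\to\infty$ makes the logarithm tend to $k\epsilon$. ∎

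Thus neither the coefficient of $k$ nor that of $lH_{m-1}$ can be lowered in Theorems 1 and 2.

For a power-law density with $\alpha(\epsilon)=\epsilon/(2a)$, the Smooth Noisy Max is the two-sided mechanism with $k=1/2$ and $l=1$. Theorem 4.2 of [4], with $\delta=0$, asserts that it is $\epsilon$-differentially private for every $m$. By Corollary 1(a), its privacy loss is in fact unbounded.

We next show that Theorem 1 fails without symmetry. For general two-sided noise, the term $m\tau$ in Lemma 1 cannot be reduced below $(m-1)\tau$.

**Theorem 4.** *There is an $(\epsilon/16,\epsilon/4)$-admissible density for which the two-sided mechanism has $\epsilon_m^*\ge\frac{m-1}2\,l\epsilon$ for all $m$, $k$, $l$, and $\epsilon$.*

*Proof.* Let $h_0(z)=1/(\pi(1+z^2))$. For $i\ge1$, define
$$R_i=2^{2^i},\qquad\omega_i=\frac1{2(e-1)\,i!},\qquad h_i(z)=\frac{2R_i^2|z|}{(R_i^2+z^2)^2}\,\mathbf 1_{z<0}.$$
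The density $h_i$ gives mass $1/(1+s^2)$ to $(-\infty,-sR_i]$ for $s\ge0$, and $\sum_i\omega_i=1/2$. Set $h=\frac12h_0+\sum_i\omega_ih_i$.

(I) *Admissibility.* For $z\neq0$, differentiation gives
$$|h_i'|\le\frac2{R_i^2+z^2}\le2\pi h_0,\qquad|h_i+zh_i'|\le2h_i.$$
Also, $|h_0'|\le h_0$ and $|h_0+zh_0'|\le h_0$. Summing, and using $h_0\le2h$ and $1+2\pi<8$, we obtain (1) with $a=8$ and $b=2$. In particular, $t^2=e^\tau$.

(II) *Privacy loss.* Fix $m$ and $s>0$, and let $i\to\infty$. The components with index below $i$ contribute $O(1/R_i)=o(\omega_i)$ to $F(-sR_i)$. Those with index above $i$ have total weight $o(\omega_i)$. Hence $F(-sR_i)/\omega_i\to1/(1+s^2)$. This limit is continuous in $s$ and $F$ is monotone, so $F(-sR_i\pm\sqrt{R_i})/\omega_i$ has the same limit.

For $c=(-sR_i,\dots,-sR_i)$,
$$\bar F(-\sqrt{R_i})\,F(-sR_i-\sqrt{R_i})^{m-1}\le P(c)\le F(-sR_i+\sqrt{R_i})^{m-1}+\bar F(\sqrt{R_i}).$$
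Here $\bar F(-\sqrt{R_i})\to1$ and $\bar F(\sqrt{R_i})=O(R_i^{-1/2})=o(\omega_i^{m-1})$. Thus $P(c)\sim(\omega_i/(1+s^2))^{m-1}$. The same holds with $ts$ in place of $s$, so Lemma 5 gives
$$\epsilon_m^*\ge(m-1)\ln\frac{1+t^2s^2}{1+s^2}.$$
As $s\to\infty$, the right-hand side tends to $(m-1)\tau$. ∎

### D. Extension to Top-$K$ Selection and $(\epsilon,\delta)$-Differential Privacy

We now release $K<m$ winners from the same noisy scores. Put
$$\rho=1+\frac{\tau}{\ln(1+e^{-\tau})},\qquad\text{so that}\qquad1-\frac1\rho=\frac\tau{\ln(1+e^\tau)}\le\frac\tau{\ln2}.$$

**Lemma 7.** *For either kind of noise, $F(e^\lambda z)\ge F(z)^\rho$ for all $z$ and $|\lambda|\le\beta'$.*

*Proof.* Let $p=F(z)$. Applying (3) to both half-lines gives $F(e^\lambda z)\ge\max\{e^{-\tau}p,\ 1-e^\tau(1-p)\}$. The point $p_0=1/(1+e^{-\tau})$ satisfies $p_0^{\rho-1}=e^{-\tau}$, so $p^\rho\le e^{-\tau}p$ for $p\le p_0$. On $[p_0,1]$, the convex function $p^\rho$ lies below its chord, which is $1-e^\tau(1-p)$. ∎

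**Theorem 5.** *Suppose the noise is one-sided and $\beta(\epsilon)=\epsilon/(2b)$ with $b\ge1$. Releasing the unordered set of the $K$ winners is differentially private at level*
$$\Big(Kk+\frac{\log_2\binom mK+bK}2\cdot l\Big)\epsilon.$$

*Proof.* Fix $v$, a set $T$ of size $K$, and $1\le t\le e^{\beta'}$. Define $Y_t=\min_{i\in T}(v_i+Z_i/t)$ and $G(z)=\prod_{j\notin T}F(z-v_j)$. Under the scores $tv$, the set $T$ is selected with probability
$$p(t)=\mathbb E\prod_{j\notin T}F\big(t(Y_t-v_j)\big).$$
By (3) and independence, $\Pr[Y_1>s]\le e^{K\tau}\Pr[Y_t>s]$. As in Theorem 2, this gives $p(t)\ge\mathbb EG(Y_t)\ge e^{-K\tau}p(1)$.

For the other direction, put $v^*=\max_{j\notin T}v_j$ and $p_*=\Pr[Y_1>v^*]>0$. We have $Y_t\le Y_1$, and $G(Y_1)=0$ unless $Y_1>v^*$. Lemma 7 and Jensen's inequality on this event give
$$p(t)\le\mathbb E\big[G(Y_1)^{1/\rho}\big]\le p(1)\Big(\frac{p_*}{p(1)}\Big)^{1-1/\rho}.$$
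The dilation property with budget $2b\ln2$ implies
$$\bar F(z+w)\ge\bar F(2\max\{z,w\})\ge2^{-b}\bar F(z)\bar F(w).$$
With $Z^*=\max_{j\notin T}Z_j$, it follows that
$$p(1)\ge\mathbb E\prod_{i\in T}\bar F(v^*-v_i+Z^*)\ge2^{-bK}p_*\,\mathbb E\big[\bar F(Z^*)^K\big]=2^{-bK}p_*\binom mK^{-1}.$$
The equality holds because the expectation is the probability that $T$ carries the $K$ largest noise values. Hence $|\ln(p(t)/p(1))|\le\tau(\log_2\binom mK+bK)$, and Lemma 2 completes the proof. ∎

Allowing $\delta>0$ removes both $m$ and the need for symmetry. Let $q_K(\delta)$ be the value that a sum of $K$ independent standard exponentials exceeds with probability $\delta$. Then $q_1(\delta)=\ln(1/\delta)$, and a Chernoff bound gives $q_K(\delta)\le2K\ln2+2\ln(1/\delta)$.

**Theorem 6.** *For every admissible density, either kind of noise, and $\delta\in(0,1)$, releasing the ordered list $M_K(v(x))$ is $(\epsilon',\delta)$-differentially private with*
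$$\epsilon'=K(k\epsilon+\tau)+(\rho-1)\,q_K(\delta).$$

*Proof.* Fix $v$ and $|\lambda|\le\beta'$. The list $M_K(v)$ ranks the variables $Y_r=v_r+Z_r$, while $M_K(e^\lambda v)$ ranks $\tilde Y_r=v_r+e^{-\lambda}Z_r$. By (3), their densities satisfy $f_r\le e^\tau\tilde f_r$ almost everywhere. By Lemma 7, their distribution functions satisfy $\tilde F_r\ge F_r^\rho$.

Consider the winners $r_1,\dots,r_K$ together with their values $z_1>\dots>z_K$. Under $Y$, this record has density
$$\Gamma\prod_{i=1}^Kf_{r_i}(z_i),\qquad\Gamma:=\prod_{j\notin\{r_1,\dots,r_K\}}F_j(z_K).$$
Its ratio to the density under $\tilde Y$ is at most $e^{K\tau}\Gamma^{1-\rho}$.

We bound $\Gamma$ as in Rényi's representation of order statistics [15]. Let $z_0=\infty$, $G_i=\prod_{j\notin\{r_1,\dots,r_{i-1}\}}F_j$, and $U_i=G_i(z_i)/G_i(z_{i-1})$. Given the first $i-1$ winners and their values, $z_i$ has the continuous distribution function $G_i(\cdot)/G_i(z_{i-1})$ on $(-\infty,z_{i-1}]$. The $U_i$ are therefore independent and uniform on $[0,1]$. Telescoping gives
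$$\prod_{i=1}^KU_i=\Gamma\prod_{i=1}^KF_{r_i}(z_i)\le\Gamma.$$
Thus $\ln(1/\Gamma)\le q_K(\delta)$ except with probability at most $\delta$. For every event $\mathcal E$, it follows that
$$\Pr[M_K(v)\in\mathcal E]\le e^{K\tau+(\rho-1)q_K(\delta)}\Pr[M_K(e^\lambda v)\in\mathcal E]+\delta.$$
Apply Lemma 2 to the probability on the right. ∎

For $K=1$ and small $\tau$, the cost of the change of scale is about $\tau(1+\log_2(1/\delta))$. The logarithm is necessary. For a power-law density and $t=e^{\beta'}$, choose $A$ with $m\bar F(A)=\frac12e^\tau\ln(1/\delta)$. Lemma 6 gives $P(tA,\dots,tA)\to\delta^{1/2}$ and $P(A,\dots,A)\to\delta^{e^\tau/2}$. By Lemma 5, any guarantee valid for all $m$ must satisfy
$$\epsilon'\ge\frac{e^\tau-1}2\ln\frac1\delta+\ln(1-\sqrt\delta).$$

## V. Numerical Evaluation

The values in this section are computed from the formulas above, without simulation.

### A. Comparison with the Existing Guarantees

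Fix $k<1$ and a density from [16]. To obtain $\epsilon$-differential privacy with one-sided noise, Lemma 1 permits $l=2(1-k)/(m-1)$, whereas Theorem 2 permits $l=2(1-k)/H_{m-1}$. Table I lists the resulting gains.

**Table I.** Factor by which the permitted smoothness parameter $\beta'$ increases.

| $m$ | 5 | 20 | 100 | 1,000 | $10^6$ |
|---|---|---|---|---|---|
| Two-sided, $m/(1+H_{m-1})$ | 1.6 | 4.4 | 16 | 118 | $6.5\times10^4$ |
| One-sided, $(m-1)/H_{m-1}$ | 1.9 | 5.4 | 19 | 133 | $6.9\times10^4$ |

### B. Accuracy

A larger $\beta'$ cannot increase $S^*_{\beta'}$, and a smaller noise scale cannot worsen the output. Indeed, suppose $r$ maximizes $u(x,\cdot)+\sigma Z$ and $r'$ maximizes $u(x,\cdot)+\sigma'Z$, where $0<\sigma<\sigma'$. Dividing the two optimality conditions by their scales and adding them gives
$$\big(u(x,r)-u(x,r')\big)\Big(\frac1\sigma-\frac1{\sigma'}\Big)\ge0.$$
Hence, when $S$ is the smooth sensitivity, the recalibrated mechanism is at least as accurate on every dataset and for every draw of the noise.

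For example, take one-sided noise with $\gamma=4$, $\epsilon=3$, $k=1/2$, and $m=1{,}000$. Then $\beta'$ rises from $0.00050$ to $0.067$. Suppose the local sensitivity attains the global sensitivity $GS$ at distance $50$ from $x$ and is at most $GS/100$ at smaller distances. Then $S(x)$ falls from $0.975\,GS$ to $0.035\,GS$ at the same privacy level.

## VI. Conclusion

We determined how the privacy of the Smooth Private Selection depends on the number of candidates. The cost of its data-dependent scale is at most harmonic for one-sided and symmetric noise, with an optimal leading constant. It can be linear for asymmetric noise, and it is independent of $m$ once $\delta>0$. The following questions remain:

i) finding the exact worst-case privacy level for each finite $m$;

ii) characterizing the asymmetric densities that admit a logarithmic bound;

iii) obtaining the optimal constant in Theorem 5 and extending it to ordered lists.

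## References

[1] J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015.

[2] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[3] M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.

[4] I. C. Chaves, V. A. E. Farias, A. Perez, D. Mesquita, and J. C. Machado. Differentially private selection using smooth sensitivity. *IEEE Symposium on Security and Privacy*, 2025. arXiv:2504.08086.

[5] Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, and D. Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

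[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[8] V. A. E. Farias et al. Local dampening: Differential privacy for non-numeric queries via local sensitivity. *The VLDB Journal*, 2023.

[9] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067.

[10] A. Koskela, R. Redberg, and Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701.

[11] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[12] R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. *NeurIPS*, 2020.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

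[15] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

[16] A. Yamamoto and T. Shibuya. Differentially private selection using smooth sensitivity. *IEEE IPCCC*, 2024. arXiv:2410.10187.
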